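\documentclass[preprint,12pt]{elsarticle}

\usepackage{amssymb,amsmath,amsthm}
\usepackage[T1]{fontenc}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\M}{\mathsf{M}}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\coNP}{\mathsf{coNP}}
\newcommand{\opt}{\mathsf{OPT}}
\newcommand{\sdp}{\mathsf{SDP}}
\newcommand{\SSE}{\mathsf{SSE}}
\newcommand{\MOD}{\mathsf{MOD}}
\newcommand{\cS}{\mathbf{S}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\St}{\mathrm{St}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\begin{frontmatter}

\title{An Equivalence Between Small-Set Expansion and Clustering Graphs of High Modularity}
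\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
DasGupta and Desai used a sub-exponential time algorithm for small-set expansion to approximate modularity clustering, and asked for a converse. We prove an equivalence. The search version of the problem in the Small-Set Expansion Hypothesis is solvable in polynomial time if and only if, for each fixed $\eps$, a partition of modularity $1-O(\sqrt{\eps})$ can be found in polynomial time in every graph of modularity at least $1-\eps$. The same holds for time $\exp(n^{o(1)})$, and for $\coNP$ certificates of the decision versions. It follows that the least distance from modularity $1$ attainable in randomized polynomial time is either $O(\sqrt{\eps})$ or $\Theta(\sqrt{\eps\log(1/\eps)})$. The hypothesis in its usual form is equivalent to the $\NP$-hardness of a modularity gap problem on graphs whose semidefinite relaxation has value at least $1-\eps$. Unconditionally, for fixed $\eps$ and $\beta$, modularity $1-O(\sqrt{\eps/\beta})$ is attainable in time $\exp(O(n^\beta))$.
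\end{abstract}

\begin{keyword}
Small-set expansion \sep modularity clustering \sep hardness of approximation \sep sub-exponential algorithms
\MSC[2020] 68Q17 \sep 68W25
\end{keyword}

\end{frontmatter}

\section{Introduction and Definitions}

A {\em weighted graph} $G$ on a set $V$ of $n$ nodes is a symmetric probability distribution on $V\times V$ with rational weights $G(u,v)$ and a positive marginal $\mu$. Loops are allowed. An unweighted graph is identified with the uniform distribution on its oriented edges. We also write $G$ for the random walk operator, and $\widehat G=(I+G)/2$ for the lazy walk. Means, norms and inner products of functions on $V$ are taken with respect to $\mu$. We need the following notions from the study of expansion~\cite{RS10,RST12} and of modularity~\cite{NG04,KMM21}.

\medskip\noindent
{\bf (a)} For $S,T\subseteq V$ let $e(S,T)=\ip{\one_S}{G\one_T}$. The {\em boundary} of $S$ is $\partial(S)=e(S,V\setminus S)$, and its {\em expansion} is $\Phi(S)=\partial(S)/\mu(S)$. The {\em energy} of a function is $\cE(f)=\ip{f}{(I-G)f}=\frac12\E_{(u,v)\sim G}(f(u)-f(v))^2$.

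\medskip\noindent
{\bf (b)} The {\em modularity} of a partition $\cS$ of $V$ into communities is $\M(\cS)=\sum_{S\in\cS}(e(S,S)-\mu(S)^2)$, and $\opt(G)$ is its maximum. The {\em loss} of $\cS$ is
\[
1-\M(\cS)=\sum_{S\in\cS}\big(\partial(S)+\mu(S)^2\big).
\]

\medskip\noindent
{\bf (c)} For $s\le c$, the problem $\MOD(c,s)$ has the graphs with $\opt(G)\ge c$ as yes-instances and those with $\opt(G)<s$ as no-instances. Its {\em search version} asks for a partition of modularity at least $s$ in a yes-instance.

\medskip\noindent
{\bf (d)} For rationals $0<\eta<\frac12$ and $0<\delta\le\frac12$, an instance of $\SSE(\eta,\delta)$ is a regular graph\footnote{It makes no difference whether weights are allowed. Our reduction from $\SSE$ accepts any weighted graph with uniform $\mu$, and our reduction to $\SSE$ produces simple graphs.} for which $\delta n$ is an integer. In a yes-instance, some set of measure $\delta$ has expansion at most $\eta$. In a no-instance, every set of measure $\delta$ has expansion at least $1-\eta$. The {\em search version} asks for a set of measure $\delta$ and expansion less than $1-\eta$ in a yes-instance.

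\medskip\noindent
{\bf (e)} The {\em Small-Set Expansion Hypothesis} (SSEH)~\cite{RS10} states that for every $\eta$ there is a $\delta$ for which $\SSE(\eta,\delta)$ is $\NP$-hard.\footnote{Hardness refers to polynomial time many-one reductions, which we allow to answer an instance outright.}

\medskip\noindent
{\bf (f)} The standard semidefinite relaxation of modularity is
\[
\sdp(G)=\max\Big\{\E_{(u,v)\sim G}\ip{x_u}{x_v}-\E_{u,v\sim\mu}\ip{x_u}{x_v}\Big\},
\]
over unit vectors $x_v$ with nonnegative pairwise inner products. It satisfies $\sdp(G)\ge\opt(G)$ and can be solved to any fixed accuracy in polynomial time.

\medskip\noindent
{\bf (g)} For a finite measurable partition $\cP$ of some $\R^d$, let $\St_\cP(\rho)$ be the probability that two $\rho$-correlated standard Gaussian points lie in the same part. By the Hermite expansion, $\St_\cP$ is a power series whose coefficients are nonnegative and sum to $1$. The {\em modularity of Gaussian space} is
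\[
\Gamma(\rho)=\sup_{\cP}\big(\St_\cP(\rho)-\St_\cP(0)\big),\qquad 0\le\rho\le1 .
\]
It is nondecreasing and convex, hence continuous on $(0,1)$. Lemma~\ref{gauss} shows that $1-\Gamma(1-\eps)=\Theta(\sqrt{\eps\log(1/\eps)})$ as $\eps\to0$.

\medskip
Maximizing modularity is a standard way to find communities in networks, and it is $\NP$-hard~\cite{Br08,DD13}. The SSEH implies the Unique Games Conjecture~\cite{RS10} and hardness results for several partitioning problems~\cite{RST12}. A proof of that conjecture has been announced~\cite{OAI26}, but the conjecture is not known to imply the SSEH, and we do not use it. DasGupta and Desai linked the two subjects by deriving the following result from the small-set expansion algorithm of Arora, Barak and Steurer~\cite{ABS10}.

\begin{theorem}[\cite{DD14}]\label{dd}
Regular graphs with $\opt(G)\ge1-10^{-6}$ can be distinguished in sub-exponential time from those with $\opt(G)\le10^{-6}$.
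\end{theorem}

They asked whether an approximation algorithm for modularity can, conversely, be turned into an algorithm for small-set expansion. The gap in Theorem~\ref{dd} has since proved too wide for this purpose. Polynomial time algorithms achieve additive error $0.4672$~\cite{DLT15}, $0.42084$~\cite{KMM21} and most recently $0.3790$~\cite{GM26}. When $\opt(G)\ge1-\eps$, the bound of~\cite{KMM21} gives loss $O(\sqrt\eps\,\log(1/\eps))$. We determine an accuracy at which modularity clustering is neither easier nor harder than small-set expansion.

\section{Our Results}

Let {\em efficient} mean any one of polynomial time, quasi-polynomial time, or time $\exp(N^{o(1)})$ in the input length $N$, with or without randomization. The parameters $\eps,\eta,\delta,c,s$ are constants on which the algorithms and their running times may depend.

\begin{theorem}\label{main}
The following statements are equivalent.
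\begin{enumerate}
\item[\rm(A)] There is an $\eta$ such that, for every $\delta$, the search version of $\SSE(\eta,\delta)$ has an efficient algorithm.
\item[\rm(B)] There is a $K\ge1$ such that, for every $\eps\in(0,1)$, the search version of $\MOD(1-\eps,\,1-K\sqrt\eps\,)$ has an efficient algorithm on all weighted graphs.
\item[\rm(C)] For some pair $c,s$ with $0<c<1$ and $\Gamma\big(\frac{2c}{1+c}\big)<s\le c$, the search version of $\MOD(c,s)$ has an efficient algorithm on simple regular graphs.
\end{enumerate}
They are also equivalent if each assertion that a search version has an efficient algorithm is replaced by the assertion that the promise problem is in $\coNP$.
\end{theorem}

Thus beating the curve in (C) at a single point, by any amount, solves small-set expansion and in turn gives loss $O(\sqrt\eps)$ for all $\eps$. Let $L(\eps)$ be the infimum of the losses that randomized polynomial time algorithms can guarantee on graphs with $\opt(G)\ge1-\eps$.

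\begin{corollary}\label{dich}
If {\rm(A)} holds for randomized polynomial time, then $L(\eps)=O(\sqrt\eps)$. Otherwise $L(\eps)=\Theta(\sqrt{\eps\log(1/\eps)})$ as $\eps\to0$. In particular, the second case holds if the SSEH is true and $\NP\not\subseteq\mathsf{BPP}$.
\end{corollary}

The next theorem concerns the hypothesis exactly as stated in (e). We will see that rounding the relaxation with Gaussian partitions proves $\opt(G)\ge\Gamma(1-\eps)-\eps$ whenever $\sdp(G)\ge1-\eps$. The SSEH holds precisely when it is hard to tell whether this lower bound or the relaxation is close to the truth.

\begin{theorem}\label{karp}
Let $\Pi_\eps$ be the problem $\MOD(1-3\eps,\,\Gamma(1-\eps)+\eps)$ restricted to graphs with $\sdp(G)\ge1-\eps$. The SSEH holds if and only if $\Pi_\eps$ is $\NP$-hard for arbitrarily small $\eps>0$. In that case $\Pi_\eps$ is $\NP$-hard for all sufficiently small $\eps$, even on simple regular graphs.
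\end{theorem}

Finally, sub-exponential time removes the logarithmic factor unconditionally.

\begin{theorem}\label{subexp}
There is an absolute constant $C$ with the following property. For all fixed $\eps,\beta\in(0,1)$, given a weighted graph with $\opt(G)\ge1-\eps$, one can find a partition of modularity at least $1-C\sqrt{\eps/\beta}$ in time $\exp(O(n^\beta))\,N^{O(1)}$.
\end{theorem}

\begin{remark}[\bf relation to earlier work]
The order $\sqrt{\eps\log(1/\eps)}$ can be obtained from known tools. The upper bound uses threshold rounding in the manner of~\cite{CMM06}, and the lower bound under the SSEH can be read from~\cite[Theorem~3.5]{RST12}. The main contribution here is that the implication can be reversed.

The reverse direction builds on the random walk amplification of Raghavendra and Schramm~\cite{RSch14}, who found the threshold $\sqrt\eps$ for a single small set; Rao~\cite{Rao08} had found it for unique games. A bound on modularity does not make all small sets expand, so their theorem does not apply to a no-instance of $\MOD$. For Theorem~\ref{main} we remove sets repeatedly, as in~\cite{ABS10,DD14}. The resulting certificate is a small-set counterpart of the large expander subgraph that Louf, McDiarmid and Skerman~\cite{LMS24} find in graphs of modularity bounded away from $1$. For Theorem~\ref{karp} we show that one small non-expanding set is enough to improve on Gaussian rounding.

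Our reduction from $\SSE$ is a variant of those in~\cite{RS10,RST12}. We need a bound for whole partitions, efficient decoding, and the value of the relaxation, so we give a direct analysis that does not pass through unique games.
\end{remark}

\subsection*{Three Preliminary Lemmas}

The first lemma lets us work with weighted graphs and return to simple ones.

\begin{lemma}\label{reg}
Fix $\xi>0$ and a positive integer $k$. From a weighted graph $G$ one can compute in polynomial time a simple regular graph $G'$, whose number of nodes is divisible by $k$, and a surjection $p:V'\to V$ such that:
\begin{enumerate}
\item[\rm(i)] the image under $p$ of a random edge of $G'$ is within $\xi$ of $G$ in total variation;
\item[\rm(ii)] for $F\subseteq V'$, the function $f(v)=|F\cap p^{-1}(v)|/|p^{-1}(v)|$ satisfies $|\mu'(F)-\E f|\le\xi$ and $|e'(F,F)-\ip f{Gf}|\le\xi$.
\end{enumerate}
\end{lemma}

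\begin{proof}
It suffices to obtain errors $O(\xi)$. Put $m_{uv}=\lfloor n^2G(u,v)/\xi\rfloor+1$. After normalization these weights are within $\xi$ of $G$. Replace $u$ by $d_u=\sum_vm_{uv}$ copies, and give each pair consisting of a copy of $u$ and a copy of $v$ the entry $m_{uv}/(d_ud_v)$. This matrix is symmetric and stochastic, and its quadratic form depends only on averages over copies. Round its off-diagonal entries down to multiples of $1/D$, where $D=\lceil\sum_ud_u/\xi\rceil$, and restore the row sums on the diagonal. This moves weight at most $\xi$ in each row. Call the new entries $k_{xy}/D$.

Take a prime $r>\max(D,\xi^{-2})$ of polynomial size and a multiple $k'>1+1/\xi$ of $k$. Replace each $x$ by the nodes $(x,a,b,i)$ with $a,b\in\mathbb Z_r$ and $i\in[k']$. Join $(x,a,b,i)$ to $(y,a',b',i')$ when $i\ne i'$ and $b+b'-aa'\in\{1,\dots,k_{xy}\}$ modulo $r$. The graph is simple and $Dr(k'-1)$-regular, and (i) holds.

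For each $j$, the relation $b+b'-aa'=j$ is a point--line incidence relation, with normalized second singular value $r^{-1/2}$. The corresponding value for $i\neq i'$ is $1/(k'-1)$. So the $(x,y)$ block of the walk operator is $k_{xy}/D$ times an operator within $\xi$ of averaging. This gives (ii).
\end{proof}

The second lemma is a local Cheeger inequality, as in~\cite{ABS10,RSch14}. We also record a lower bound on the measure of the set.

\begin{lemma}\label{cheeger}
{\rm(i)} If $g:V\to[0,1]$ is nonzero, $\psi>0$ and $\cE(g)\le\psi\|g\|^2$, then some level set $S$ of $g$ satisfies
\[
\|g\|^2/4\le\mu(S)\le4(\E g)^2/\|g\|^2,\qquad\Phi(S)\le4\sqrt\psi .
\]
{\rm(ii)} Let $f:V\to[0,1]$ satisfy $\E f\le2\delta$ and $\|\widehat G^tf\|^2\ge\kappa\delta$, where $t\ge1$ and $0<\kappa\le1$. Then some level set $S$ of some $\widehat G^jf$ with $j<t$ satisfies
\[
\kappa\delta/4\le\mu(S)\le16\delta/\kappa,\qquad\Phi(S)\le4\sqrt{2\ln(2/\kappa)/t}.
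\]
\end{lemma}

\begin{proof}
(i) Let $a=\|g\|^2/(4\E g)$ and $h=\max(g-a,0)$. The support of $h$ has measure at most $\E g/a$. Since $h^2\ge g^2-2ag$, we have $\|h\|^2\ge\|g\|^2/2$, and so $\cE(h)\le\cE(g)\le2\psi\|h\|^2$. Take $S=\{h^2>z\}$ with $z$ uniform in $[0,1]$. Then $\E\mu(S)=\|h\|^2$, and by Cauchy--Schwarz
\[
\E\,\partial(S)=\tfrac12\E_{(u,v)\sim G}|h(u)^2-h(v)^2|\le\sqrt{2\cE(h)}\,\|h\|\le2\sqrt\psi\,\|h\|^2 .
\]
Hence some $S$ has $\mu(S)-\partial(S)/(4\sqrt\psi)\ge\|h\|^2/2\ge\|g\|^2/4$.

(ii) The squared norms of $g_j=\widehat G^jf$, $0\le j\le t$, are nonincreasing and lie in $[\kappa\delta,2\delta]$. So $\|g_{j+1}\|^2\ge(1-\ln(2/\kappa)/t)\|g_j\|^2$ for some $j<t$. As $\widehat G$ has spectrum in $[0,1]$, every $g$ satisfies
\begin{equation}\label{energy}
\cE(g)=2\ip g{(I-\widehat G)g}\le2\big(\|g\|^2-\|\widehat Gg\|^2\big).
\end{equation}
Now apply (i) to $g_j$, whose mean is $\E f$.
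\end{proof}

For a Gaussian partition $\cP$ put $g_\cP(x)=1-\St_\cP(1-x)$. This function is nondecreasing and concave on $[0,1]$. Part (ii) of the next lemma uses the rotation argument of Kindler and O'Donnell~\cite{KO12}.

\begin{lemma}\label{gauss}
Let $\eps$ be sufficiently small and $\ell=\ln(1/\eps)$.
\begin{enumerate}
\item[\rm(i)] There is an explicit $\cP$ with $g_\cP(\eps)+\St_\cP(0)=O(\sqrt{\eps\ell})$.
\item[\rm(ii)] If $\St_\cP(0)\le\eps^{1/3}$, then $g_\cP(\eps)-\eps g_\cP'(\eps)=\Omega(\sqrt{\eps\ell})$.
\end{enumerate}
Consequently $1-\Gamma(1-\eps)=\Theta(\sqrt{\eps\ell})$. All implied constants are absolute.
\end{lemma}

\begin{proof}
Let $z_\theta=z\cos\theta+z'\sin\theta$ for independent Gaussian points $z,z'$. Let $\pi(\theta)=1-\St_\cP(\cos\theta)$ be the probability that $\cP$ separates $z_0$ from $z_\theta$. For $\theta_0=\arccos(1-\eps)=\Theta(\sqrt\eps)$ we have $\pi(\theta_0)=g_\cP(\eps)$.

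(i) Choose $t$ so that a standard normal variable exceeds $t$ with probability $\sqrt\eps$. Then $t=O(\sqrt\ell)$ and $e^{-t^2/2}=O(t\sqrt\eps)$. Classify the points of $\R^d$ by their first coordinate exceeding $t$, with $d$ so large that the remaining class has measure at most $\sqrt\eps$. All parts have measure at most $\sqrt\eps$, so $\St_\cP(0)\le\sqrt\eps$.

A coordinate of $z_\theta$ has the form $r\cos(\theta-\alpha)$ with $\alpha$ uniform. It reaches $t$ only if $r\ge t$, which has probability $e^{-t^2/2}$, and then at two uniformly distributed angles. Thus it exceeds $t$ at exactly one of $0,\theta_0$ with probability $O(\theta_0e^{-t^2/2})$. It exceeds $t$ at one or both with probability at least $\sqrt\eps$. Considering the first coordinate where the latter occurs gives $\pi(\theta_0)=O(\theta_0t)$.

(ii) A union bound gives $\pi(m\theta)\le m\pi(\theta)$ for positive integers $m$. By Gaussian hypercontractivity~\cite{OD14}, a part of measure $\gamma$ contributes at most $\gamma^{2/(1+\rho)}$ to $\St_\cP(\rho)$ when $\rho\in[0,1]$. So, by Jensen's inequality, every acute angle $\theta$ satisfies
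\[
\St_\cP(\cos\theta)\le\St_\cP(0)^{\tan^2(\theta/2)}\le e^{-\ell\theta^2/12}.
\]
For $m=\lceil\sqrt{12/\ell}/\theta_0\rceil$ this gives $\pi(m\theta_0)\ge\frac12$. Hence $g_\cP(\eps)\ge1/(2m)=\Omega(\sqrt{\eps\ell})$. Also $1-\cos(\theta_0/2)\le\eps/3$, so $g_\cP(\eps/3)\ge\pi(\theta_0/2)\ge g_\cP(\eps)/2$. By concavity,
\[
\eps g_\cP'(\eps)\le\tfrac32\big(g_\cP(\eps)-g_\cP(\eps/3)\big)\le\tfrac34g_\cP(\eps).
\]
This proves (ii). The last claim follows from $1-\Gamma(1-\eps)=\inf_\cP(g_\cP(\eps)+\St_\cP(0))$.
\end{proof}

To {\em round} vectors $x_v$ with $\cP$, map them to $\R^d$ by a matrix of independent standard Gaussians and group the nodes by the part they land in. Suppose the vectors are feasible in (f) with value at least $1-\eps$. Then $\E_{u,v\sim\mu}\ip{x_u}{x_v}\le\eps$, and $\St_\cP(r)\le\St_\cP(0)+r$ on $[0,1]$. Therefore
\begin{equation}\label{round}
\E_{(u,v)\sim G}\big(1-\ip{x_u}{x_v}\big)\le\eps,\qquad
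\E\sum_{S\in\cS}\mu(S)^2\le\St_\cP(0)+\eps .
\end{equation}
An edge is cut with probability $g_\cP(1-\ip{x_u}{x_v})$. By concavity the expected loss is at most $g_\cP(\eps)+\St_\cP(0)+\eps$. This proves $\opt(G)\ge\Gamma(1-\eps)-\eps$. Together with Lemma~\ref{gauss}(i) and Markov's inequality it also gives
\begin{equation}\label{upper}
L(\eps)=O\big(\sqrt{\eps\log(1/\eps)}\,\big).
\end{equation}

\subsection*{From Modularity to Small-Set Expansion}

For a nonempty $U\subseteq V$ with $b=\mu(U)$, let $G_U$ be the graph on $U$ obtained by turning the edges that leave $U$ into loops and dividing all weights by $b$. Thus $\mu_U(S)=\mu(S)/b$ and $\partial_U(S)=e(S,U\setminus S)/b$. High modularity forces a small non-expanding set in $G_U$ for {\em every} large $U$.

\begin{lemma}\label{trace}
Let $\opt(G)\ge1-\eps$, let $0<\delta,\theta\le\frac14$, and suppose $b^2\ge2\eps/(\theta\delta)$. Then some $S\subseteq U$ has $(1-2\theta)\delta\le\mu_U(S)\le(1-\theta)\delta$ and $\Phi_U(S)\le4\eps/b$.
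\end{lemma}

\begin{proof}
Let $T_i$ be the intersections of the optimal communities with $U$. Then $\sum\partial_U(T_i)\le\eps/b$ and $\sum\mu_U(T_i)^2\le\eps/b^2$. The sets with $\mu_U(T_i)>\theta\delta$ therefore have total measure at most $\frac12$. Group the others greedily into unions whose measures lie in the stated interval. Less than $\delta$ is left over, so the unions have total measure at least $\frac14$. Their total boundary is at most $\eps/b$.
\end{proof}

\begin{lemma}\label{peel}
Suppose that for every $U$ with $b=\mu(U)\ge b_0>0$ we can obtain a nonempty $S\subseteq U$ with $\mu_U(S)\le\nu$ and $\Phi_U(S)\le C\sqrt{\eps/b}$. Then at most $n$ such calls give a partition with loss at most $4C\sqrt\eps+\nu+b_0^2$.
\end{lemma}

\begin{proof}
Start with $U_1=V$. While $b_j=\mu(U_j)\ge b_0$, obtain $S_j\subseteq U_j$ and put $U_{j+1}=U_j\setminus S_j$. The sets $S_j$ and the remainder form the partition. Their squared measures sum to at most $\nu+b_0^2$. Charge each cut edge to the step that first removes one of its ends. The total boundary is then
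\[
2\sum_j\Phi_{U_j}(S_j)\,\mu(S_j)\le2C\sqrt\eps\sum_j\frac{b_j-b_{j+1}}{\sqrt{b_j}}\le2C\sqrt\eps\int_0^1\frac{db}{\sqrt b}=4C\sqrt\eps .\qedhere
\]
\end{proof}

\begin{proposition}\label{back}
For every $\eta$ there are $C,\eps_0>0$ such that the following holds for $\eps\le\eps_0$, for $\delta=1/\lceil\eps^{-1/2}\rceil$, and for a threshold $b_0\in(0,1]$ with $b_0^2\le C\sqrt\eps$. Given $G$ and a set $U$ with $b=\mu(U)\ge b_0$, one can compute in polynomial time an instance $J_U$ of $\SSE(\eta,\delta)$ such that:
\begin{enumerate}
\item[\rm(i)] if $\opt(G)\ge1-\eps$, then $J_U$ is a yes-instance;
\item[\rm(ii)] for any $G$, a set of measure $\delta$ and expansion less than $1-\eta$ in $J_U$ yields in polynomial time a set $S\subseteq U$ with
\[
\sqrt\eps/C\le\mu_U(S)\le C\sqrt\eps,\qquad\Phi_U(S)\le C\sqrt{\eps/b}.
\]
\end{enumerate}
\end{proposition}

\begin{proof}
Put $\theta=\eta/4$, $b_0^2=2\eps/(\theta\delta)$ and $t=\lfloor\theta b/(4\eps)\rfloor$. For small $\eps$ we have $\sqrt\eps/2\le\delta\le\sqrt\eps\le\frac14$ and $\eps^{1/4}\le b_0\le1$, and hence $t\ge\theta b/(8\eps)\ge1$. Let $J_U$ be the result of applying Lemma~\ref{reg}, with $\xi=\theta\delta$ and $k=1/\delta$, to the weighted graph $\widehat{G_U}^{\,2t}$.

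(i) Take $S$ from Lemma~\ref{trace}. By a union bound over the $2t$ lazy steps, its boundary in $\widehat{G_U}^{\,2t}$ is at most $t\,\partial_U(S)\le\theta\delta$. Its preimage $F$ in $J_U$ thus has measure at most $\delta$ and $e'(F,F)\ge(1-4\theta)\delta$. Adding nodes until the measure is exactly $\delta$ gives a set of expansion at most $4\theta=\eta$.

(ii) The given set defines a function $f:U\to[0,1]$ with $\E f\le2\delta$ and $\|\widehat{G_U}^{\,t}f\|^2\ge\eta\delta/2$. Apply Lemma~\ref{cheeger}(ii) to $G_U$ with $\kappa=\eta/2$.
\end{proof}

\subsection*{From Small-Set Expansion to Modularity}

Let $X$ be a finite set with the uniform measure. On functions on $X^R$, the noise operator $N_\rho$ keeps each coordinate with probability $\rho$ and resamples it otherwise. Let $E_i$ average over coordinate $i$, and put $\nabla_i=I-E_i$. Write $\Delta_k$ for the probability simplex in $\R^k$. For $h:X^R\to\Delta_k$, the {\em influence} of $i$ is $\E|\nabla_ih|^2$, and we set
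\[
\M_\rho(h)=\ip h{N_\rho h}-|\E h|^2 .
\]
Here $\ip h{N_\rho h}$ is a polynomial in $\rho$ with constant term $|\E h|^2$. Its coefficients are nonnegative and sum to at most $1$. We use the following form of the invariance principle of~\cite{MOO10}.

\begin{theorem}[Isaksson and Mossel~{\cite[Sections 5 and 7]{IM12}}]\label{inv}
For all $m\ge2$, $\rho\in(0,1)$ and $\zeta>0$ there is a $\tau_0>0$ with the following property. If all influences of $h:[m]^R\to\Delta_m$ are at most $\tau_0$, then there are $d$ and a measurable $g:\R^d\to\Delta_m$ such that, for $\rho$-correlated standard Gaussian points $z,z'$,
\[
|\E g(z)-\E h|\le\zeta,\qquad\big|\E\ip{g(z)}{g(z')}-\ip h{N_\rho h}\big|\le\zeta .
\]
\end{theorem}

Such a $g$ is an average of indicator vectors of partitions: cut $[0,1]$ into intervals of lengths $g_1(z),\dots,g_m(z)$, and assign $z$ according to one uniform point shared by all $z$. The quadratic form $\E\ip{g(z)}{g(z')}-|\E g|^2$ is positive semidefinite, hence convex, and so it is at most $\Gamma(\rho)$. Theorem~\ref{inv} therefore gives $\M_\rho(h)\le\Gamma(\rho)+3\zeta$.

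Our set $X$ will grow with the input, so we need a version whose constants do not depend on it.

\begin{lemma}\label{jump}
For all $k$, $\rho\in(0,1)$ and $\zeta>0$ there is a $\tau>0$ such that, for all $X$ and $R$, every $h:X^R\to\Delta_k$ with $\M_\rho(h)\ge\Gamma(\rho)+\zeta$ has a component $h_j$ with
$\sum_{i=1}^R\Pr[\,|\nabla_ih_j|>\tau\,]\ge\tau$.
\end{lemma}

\begin{proof}
Fix $m\ge\max(2,k,3/\zeta)$ and regard $\Delta_k$ as a face of $\Delta_m$. Choose $\tau_0$ so that functions on $[m]^R$ with influences at most $\tau_0$ have $\M_\rho\le\Gamma(\rho)+\zeta/3$. Draw an array $A\in X^{R\times m}$ uniformly. For $\omega\in[m]^R$ put $x(\omega)=(A_{1,\omega_1},\dots,A_{R,\omega_R})$ and $h_A(\omega)=h(x(\omega))$. Then
\begin{align*}
\E_A\ip{h_A}{N_\rho h_A}&=\ip h{N_{\rho+(1-\rho)/m}h}\ge\ip h{N_\rho h},\\
\E_A|\E h_A|^2&=\ip h{N_{1/m}h}\le|\E h|^2+1/m .
\end{align*}
So $\E_A\M_\rho(h_A)\ge\Gamma(\rho)+2\zeta/3$. Since $\M_\rho\le1$, with probability at least $\zeta/3$ some coordinate $i$ has influence greater than $\tau_0$ on $h_A$.

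This influence is at most $\E_\omega|\nabla_ih(x(\omega))|^2$, because $E_ih(x(\omega))$ does not depend on $\omega_i$. As $|\nabla_ih|^2\le2$, it follows that $|\nabla_ih(x(\omega))|^2>\tau_0/2$ for at least a $\tau_0/4$ fraction of the $\omega$. Averaging over $A$ gives $\sum_i\Pr[\,|\nabla_ih|^2>\tau_0/2\,]\ge\zeta\tau_0/12$. Take $\tau=\min\{\sqrt{\tau_0/(2k)},\,\zeta\tau_0/(12k)\}$.
\end{proof}

The next bound holds at every point $y$, not just on average. This is what will control the size of the decoded set.

\begin{lemma}\label{sym}
Let $f:X^R\to[0,1]$ be invariant under permutations of the coordinates, and let $0<\sigma<1$. For every $y\in X^{R-1}$, the function $x_1\mapsto N_{1-\sigma}f(x_1,y)$ has variance at most $1/(\sigma R)$.
\end{lemma}

\begin{proof}
Condition on the set $Z\subseteq\{2,\dots,R\}$ of resampled coordinates, and fix the coordinates outside $Z\cup\{1\}$ according to $y$. What remains is a symmetric function of $|Z|+1$ independent variables, with variance at most $1$. Its centered conditional expectations on the single variables are projections onto orthogonal subspaces, and they have equal norms. So each has squared norm at most $1/(|Z|+1)$. Noise on $x_1$ does not increase variance, and variance is convex. The required variance is thus at most $\E[1/(|Z|+1)]=(1-(1-\sigma)^R)/(\sigma R)$.
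\end{proof}

\begin{proposition}\label{forth}
For all rational $\rho,\xi\in(0,1)$ there is an $\eta$ such that, for every $\delta$, an instance $G$ of $\SSE(\eta,\delta)$ with $\delta n\ge2$ can be transformed in polynomial time into a simple regular graph $H$ such that:
\begin{enumerate}
\item[\rm(i)] if $G$ is a yes-instance, then $\opt(H)\ge\frac\rho{2-\rho}-\xi$ and $\sdp(H)\ge\rho-\xi$;
\item[\rm(ii)] any partition of $H$ with modularity at least $\Gamma(\rho)+\xi$ yields in polynomial time a set of measure $\delta$ and expansion less than $1-\eta$ in $G$.
\end{enumerate}
\end{proposition}

\begin{proof}
We choose a large integer $\lambda$, then a large integer $q$, and last a small $\eta$. All three depend only on $\rho$ and $\xi$. Put $R=\lceil\lambda/\delta\rceil$ and $\Lambda=R\delta\in[\lambda,\lambda+1]$. Let $X=V\times[q]$, and call the second entry of an element of $X$ its {\em tag}.

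Define a weighted graph $H_0$ on $X^R$ by sampling $(x_i,y_i)$ independently for each $i$. With probability $\rho$, take the two ends of a two-step random walk in $G$ and give them the same uniform tag. Otherwise take two independent uniform elements of $X$. Finally, permute the coordinates of $y$ uniformly at random. Let $k=\lceil8/\xi\rceil+1$, and obtain $H$ from $H_0$ by Lemma~\ref{reg} with accuracy $\xi/(12k)$.

\medskip\noindent
{\bf Completeness.}
By Lemma~\ref{reg}(i) it suffices to prove (i) for $H_0$ with $\xi/2$ in place of $\xi$. Let $\mu(S)=\delta$ and $\Phi(S)\le\eta$, and put $r=\rho(1-2\eta)$. The solutions below are symmetric, so we ignore the permutation.

Label a tuple by the least tag among its coordinates in $S\times[q]$, or by $\infty$ if there are none. Every label has probability at most $\max(\Lambda/q,e^{-\lambda})$, and this also bounds the sum of the squared measures. For a coordinate $i$ and a tag $a$,
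\[
\Pr[x_i,y_i\in S\times\{a\}]\ge\frac{r\delta}q,\qquad
\Pr[x_i\text{ or }y_i\in S\times[a]]\le\frac{(2-r)\delta a}q .
\]
Consider the event that the first of these occurs at $i$ and the second occurs at no other coordinate. These events are disjoint for distinct $(i,a)$, and each makes the two labels agree. So the labels agree with probability at least
\begin{align*}
\frac{r\Lambda}q\sum_{a=1}^q\Big(1-\frac{(2-r)\delta a}q\Big)^{R-1}
&\ge r\Lambda\int_0^1\big(1-(2-r)\delta t\big)^{R-1}dt-\frac\Lambda q\\
&\ge\frac r{2-r}(1-e^{-\lambda})-\frac\Lambda q .
\end{align*}
This proves the bound on $\opt$ for suitable $\lambda,q,\eta$.

For the relaxation, let $z(x)\in\R^q$ have as its $a$-th entry the number of coordinates of $x$ in $S\times\{a\}$, divided by $\sqrt\Lambda$. On a random edge $\E\ip{z(x)}{z(y)}\ge r$, while $|\E z|^2=\Lambda/q$. Moreover $\Lambda|z|^2$ is the number of coordinates in $S\times[q]$, which is binomial with mean $\Lambda$, plus the number of ordered pairs of distinct such coordinates with equal tags. Hence
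\[
\E(|z|-1)^2\le\E\big||z|^2-1\big|\le\Lambda^{-1/2}+\Lambda/q .
\]
Scale each $z(x)$ to unit length, replacing zero by a fixed coordinate vector. The new vectors are nonnegative, and they differ from the old ones by an arbitrarily small amount in $L^2$. This proves the bound on $\sdp$.

\medskip\noindent
{\bf Soundness.}
In the given partition, merge two communities as long as both have measure at most $\xi/8$. At most $k$ communities remain. The merged ones have measure at most $\xi/4$, so the modularity drops by at most $\xi/4$. Lemma~\ref{reg}(ii) then gives $f:X^R\to\Delta_k$ with
\begin{equation}\label{large}
\ip f{H_0f}-|\E f|^2\ge\Gamma(\rho)+\xi/2 .
\end{equation}
Let $B=G\otimes I$ act on functions on $X$. The operators $B^{\otimes R}$ and $N_\rho$ commute with each other and with the orthogonal projection onto symmetric functions. The operator $H_0$ is the product of this projection and $B^{\otimes R}N_\rho B^{\otimes R}$. We may therefore replace $f$ by its symmetrization without changing the left side of~\eqref{large}.

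Choose a rational $\sigma\in(0,1)$ such that $\rho'=\rho/(1-\sigma)^2<1$ and $\Gamma(\rho')\le\Gamma(\rho)+\xi/4$. The function $h=B^{\otimes R}N_{1-\sigma}f$ is symmetric and takes values in $\Delta_k$. By~\eqref{large}, $\M_{\rho'}(h)\ge\Gamma(\rho')+\xi/4$. Lemma~\ref{jump} and symmetry give a component $j$ with
\[
\Pr[\,|\nabla_1h_j|>\tau\,]\ge\tau/R ,
\]
where $\tau$ depends only on $\rho$ and $\xi$, and may be taken rational.

Let $\varphi=\nabla_1(I\otimes B^{\otimes(R-1)})N_{1-\sigma}f_j$. Applying $B$ to the first coordinate of $\varphi$ gives $\nabla_1h_j$. We have $|\varphi|\le1$. By Lemma~\ref{sym} and convexity, $\E_{x_1}\varphi(x_1,y)^2\le1/(\sigma R)$ for every $y$. Fix a tag $a$ and a point $y\in X^{R-1}$ conditional on which the last displayed probability is still at least $\tau/R$. Define
\[
w(v)=\varphi((v,a),y)^2,\qquad T=\{Gw>\tau^2\},\qquad T'=\{w>\tau^2/2\}.
\]
Then $\E w\le q/(\sigma R)\le q\delta/\sigma$, and $\mu(T)\ge\tau/R$ by Jensen's inequality. Since $w\le1$, a step from any node of $T$ lands in $T'$ with probability at least $\tau^2/2$. With Markov's inequality, this shows that $W=T\cup T'$ satisfies
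\[
\mu(W)\le\frac{3q}{\sigma\tau^2}\,\delta,\qquad e(W,W)\ge\frac{\tau^3}{2(\lambda+1)}\,\delta .
\]
We find such a $W$ by trying the polynomially many triples $(j,a,y)$.

Since $\lfloor\delta n/2\rfloor\ge\delta n/3$, we can split $W$ into at most $D=\lceil9q/(\sigma\tau^2)\rceil$ blocks of at most $\lfloor\delta n/2\rfloor$ nodes. Some ordered pair of blocks, possibly equal, carries weight at least $e(W,W)/D^2$. Pad their union to exactly $\delta n$ nodes. Its expansion is at most $1-\tau^3/(2(\lambda+1)D^2)$. This is less than $1-\eta$ for a sufficiently small $\eta$ that does not depend on $\delta$.
\end{proof}

Instances with $\delta n<2$ have a bounded number of nodes, and below they are solved directly.

\subsection*{The Equivalences}

\begin{proof}[Proof of Theorem~\ref{main}]
Each notion of efficiency is preserved by polynomially many calls on inputs of polynomial length. Outputs can be evaluated, so the failure probability of a randomized algorithm can be reduced by repetition.

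\medskip\noindent
{\bf (A) implies (B).}
Take $C$ and $\eps_0$ from Proposition~\ref{back}, and let $K=\max(1,6C,\eps_0^{-1/2})$. For $\eps>\eps_0$ the partition with one community suffices, and there are no no-instances. Let $\eps\le\eps_0$ and $\opt(G)\ge1-\eps$. Every $J_U$ is a yes-instance, so the algorithm in (A) and Proposition~\ref{back}(ii) supply the sets needed in Lemma~\ref{peel}. The loss is at most $6C\sqrt\eps$.

For the $\coNP$ version, a certificate consists of a set $U$ with $\mu(U)\ge b_0$ and a certificate that $J_U$ is a no-instance. If $\opt(G)\ge1-\eps$, none is accepted, by Proposition~\ref{back}(i). If no $J_U$ is a no-instance, then Proposition~\ref{back}(ii) and Lemma~\ref{peel} show that $\opt(G)\ge1-K\sqrt\eps$. Hence every no-instance has a certificate.

\medskip\noindent
{\bf (B) implies (C).}
Take $c=1-\eps$ and $s=1-K\sqrt\eps$. Since $\frac{2c}{1+c}\le1-\frac\eps2$, Lemma~\ref{gauss} gives $\Gamma(\frac{2c}{1+c})<s$ for small $\eps$.

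\medskip\noindent
{\bf (C) implies (A).}
By continuity there is a rational $\rho\in(\frac{2c}{1+c},1)$ with $\Gamma(\rho)<s$. Then $\frac\rho{2-\rho}>c$. Choose $\xi$ with $\frac\rho{2-\rho}-\xi\ge c$ and $\Gamma(\rho)+\xi\le s$. Proposition~\ref{forth} maps yes-instances to yes-instances and decodes every partition of modularity at least $s$. In particular it maps no-instances to no-instances, so it serves for both versions.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{dich}]
If (A) holds, use (B). Otherwise (C) fails, and so $L(\eps)\ge1-\Gamma(1-\eps/2)$ for all small $\eps$. Combine this with Lemma~\ref{gauss} and~\eqref{upper}. Finally, a search algorithm for $\SSE(\eta,\delta)$ also decides it, since its output can be checked.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{karp}]
Assume the SSEH and fix a small $\eps$. Choose a rational $\rho\in(1-\eps,1)$ with $\Gamma(\rho)\le\Gamma(1-\eps)+\eps/2$, and a rational $\xi\in(0,\eps/2)$ with $\rho-2\xi\ge1-\eps$. Then $\frac\rho{2-\rho}-\xi\ge1-3\eps$. Take $\eta$ from Proposition~\ref{forth} and $\delta$ from the hypothesis. Given an instance of $\SSE(\eta,\delta)$, construct $H$ and estimate $\sdp(H)$ to within $\xi/3$. If the estimate is below $\rho-3\xi/2$, answer no. Otherwise $\sdp(H)\ge1-\eps$, and $H$ is an instance of $\Pi_\eps$ with the correct answer.

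For the converse, fix $\eta$. We show that for all sufficiently small $\eps$ the map $G\mapsto J_V$ of Proposition~\ref{back}, applied with $3\eps$ in place of $\eps$, reduces $\Pi_\eps$ to $\SSE(\eta,\delta)$. Yes-instances go to yes-instances. Suppose that $\sdp(G)\ge1-\eps$ and that $J_V$ is not a no-instance. Then $G$ has a set $S$ with
\[
\mu(S)=\Theta_\eta(\sqrt\eps),\qquad\partial(S)=O_\eta(\eps),\qquad e(S,S)=\Omega_\eta(\sqrt\eps).
\]
We use this one set to construct a partition of modularity at least $\Gamma(1-\eps)+\eps$.

Choose $\cP$ with $g_\cP(\eps)+\St_\cP(0)\le1-\Gamma(1-\eps)+\eps$. For small $\eps$ this forces $\St_\cP(0)\le\eps^{1/3}$. By concavity and Lemma~\ref{gauss}(ii),
\[
g_\cP(x)\le a+g_\cP'(\eps)\,x\quad\text{on }[0,1],\qquad
a=g_\cP(\eps)-\eps g_\cP'(\eps)=\Omega\big(\sqrt{\eps\log(1/\eps)}\big).
\]
Round an optimal solution of the relaxation with $\cP$. Then remove the nodes of $S$ from their communities and make $S$ a community of its own.

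No edge inside $S$ is now cut. The edges with exactly one end in $S$ have weight $2\partial(S)$. For the remaining edges, use the tangent line and the first inequality in~\eqref{round}. The expected total boundary is at most
\[
2\partial(S)+a\big(1-e(S,S)\big)+\eps g_\cP'(\eps)=g_\cP(\eps)-a\,e(S,S)+2\partial(S).
\]
By the second inequality in~\eqref{round}, the expected sum of squared measures is at most $\St_\cP(0)+\eps+\mu(S)^2$. Therefore
\[
\opt(G)\ge\Gamma(1-\eps)+\Omega_\eta\big(\eps\sqrt{\log(1/\eps)}\big)-O_\eta(\eps).
\]
Once $\eps$ is small in terms of $\eta$, this is at least $\Gamma(1-\eps)+\eps$. So $G$ is not a no-instance, as required.
\end{proof}

\subsection*{The Sub-exponential Algorithm}

\begin{proof}[Proof of Theorem~\ref{subexp}]
We may assume $\eps\le1/64$, since otherwise one community suffices. We may also assume $n^{-\beta/2}\le\sqrt\eps$, since otherwise $n$ is bounded. Apply Lemma~\ref{trace} with $\theta=\frac14$ and $\delta=\sqrt\eps$. Whenever $b^2\ge8\sqrt\eps$, the graph $G_U$ has a set $S_0$ of measure $\mu_0\le\sqrt\eps$ and expansion at most $\phi=4\eps/b$. By Lemma~\ref{peel}, it is enough to find in $G_U$ a set of measure $O(\sqrt\eps)$ and expansion $O(\sqrt{\phi/\beta})$, with absolute implied constants.

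From now on write $G$ for $G_U$; it has at most $n$ nodes. If $\phi>\beta/1000$, the lightest node will do. Otherwise let $Y$ be the span of the eigenfunctions of $I-G$ with eigenvalue at most $100\phi$. We follow the threshold rank dichotomy of~\cite{ABS10}, in the sharper form of~\cite{Ste10}, and include the argument for weighted graphs.

\medskip\noindent
{\bf Case I: $\dim Y\le n^\beta$.}
The unit vector $u=\one_{S_0}/\sqrt{\mu_0}$ has energy at most $\phi$, so it is within $\frac1{10}$ of $Y$. Enumerate a $\frac1{10}$-net of the unit ball of $Y$ in time $\exp(O(n^\beta))$. Some point $w$ of the net has $\|w-u\|\le\frac15$. Its level set $T=\{w>1/(2\sqrt{\mu_0})\}$ satisfies $\mu(T\triangle S_0)\le\frac4{25}\mu_0$. For $t=\lfloor1/(100\phi)\rfloor$ we have $\|\widehat G^t\one_{S_0}\|^2\ge(1-t\phi)\mu_0$, and so
\[
\|\widehat G^t\one_T\|\ge\big(\sqrt{0.99}-0.4\big)\sqrt{\mu_0}\ge\tfrac12\sqrt{\mu_0}.
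\]
Lemma~\ref{cheeger}(ii), with $\delta=\mu_0$ and $\kappa=\frac14$, gives a set of measure at most $64\mu_0$ and expansion $O(\sqrt\phi)$. We find it by trying all level sets $T$ of all points of the net.

\medskip\noindent
{\bf Case II: $\dim Y>n^\beta$.}
Let $Z_j$ be the trace of $\widehat G^{2j}$, and let $t=\lfloor\beta\ln n/(400\phi)\rfloor\ge\beta\ln n/(800\phi)$. The sequence $Z_j$ is nonincreasing, $Z_0\le n$, and
\[
Z_t\ge n^\beta(1-50\phi)^{2t}\ge n^\beta e^{-200\phi t}\ge n^{\beta/2}.
\]
So some $j<t$ has $Z_j-Z_{j+1}\le(\ln n/t)Z_j$. For each node $v$ put $g_v=\widehat G^j\one_v/\mu(v)$. These functions are nonnegative and have mean $1$. With $\psi=1600\phi/\beta$, inequality~\eqref{energy} gives
\[
\sum_v\mu(v)\|g_v\|^2=Z_j,\qquad\sum_v\mu(v)\,\cE(g_v)\le2(Z_j-Z_{j+1})\le\psi Z_j .
\]
Hence some $v$ has $2\|g_v\|^2-\cE(g_v)/\psi\ge Z_j\ge n^{\beta/2}$. For this $v$ we have $\cE(g_v)\le2\psi\|g_v\|^2$ and $\|g_v\|^2\ge n^{\beta/2}/2$. Apply Lemma~\ref{cheeger}(i) to $g_v/\max g_v$. It gives a level set of measure at most $8n^{-\beta/2}\le8\sqrt\eps$ and expansion $O(\sqrt{\phi/\beta})$, which we find in polynomial time.
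\end{proof}

\section*{Further Research}

Three questions remain open. Without the promise on $\sdp(G)$, our reduction between the decision versions has to guess the set $U$; can it be made deterministic? The graph in Proposition~\ref{forth} has $n^{O(1/\delta)}$ nodes, so a running time $\exp(n^\beta)$ for one fixed $\beta$ does not transfer to small-set expansion; can the exponent be made independent of $\delta$? Finally, when (A) fails for randomized polynomial time, our bounds place $L(\eps)$ within a constant factor of $1-\Gamma(1-\eps)$. We do not know whether the ratio tends to $1$.

\end{document}
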